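# Sharp conditions on the outliers for single linkage clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klutchnikoff, Poterie and Rouvière introduced OSL, a rule for cutting the single linkage dendrogram. They proved that it recovers regular, separated and balanced clusters of dimension $d<D$ in $[0,1]^D$ when the outliers have a bounded density. We determine how far boundedness can be relaxed for such clusters. If $1<d<D$ and the clusters lie in the open cube, OSL is consistent for all outlier densities in $L^p$ if and only if $p>(D-1)/(D-d)$. We also find the critical tail of the density up to a constant factor. The lower bound applies to every pruning of the dendrogram. If $d=1$, we allow any distribution of outliers. The risk then tends to 0 or to 1 according to whether the clusters are strictly denser or strictly sparser, per unit length, than the best curve of outliers joining two of them. This follows from a strong law for merge radii that holds for every probability measure on the cube.

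**Keywords:** Clustering, Outliers, Single linkage, Percolation, Rectifiable curves.

**AMS Subject Classification:** 62H30, 62G20, 60D05.

## 1 Introduction

Single linkage puts two observations in the same group when a chain of short steps joins them. It can therefore follow clusters of any shape, but one chain of outliers is enough to merge two clusters. Hartigan (1981) showed that it recovers high-density clusters on the line, and that chaining prevents this in higher dimension.

The situation is better when the clusters have a dimension $d$ smaller than the ambient dimension $D$. Arias-Castro (2011) treats outliers that have a bounded density and stay away from the clusters. Balakrishnan et al. (2013) and Little et al. (2020) analyze related methods under uniform background noise. Klutchnikoff et al. (2022), hereafter KPR, cut the dendrogram where the $M$-th largest component is biggest, $M$ being the number of clusters. Their oracle inequality for this rule, called OSL, places no condition on the law of the outliers. Their consistency theorem requires a bounded density, and their simulations show OSL failing when the outliers concentrate near a segment between two clusters. We ask which outliers can really be tolerated.

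We keep the regular, separated and balanced clusters of KPR. For $1<d<D$, the critical size for the level sets of the outlier density $f$ is
$$|\{f>t\}|\asymp t^{-p_c}(\log t)^{1-p_c},\qquad p_c=\frac{D-1}{D-d}.$$
Below a small multiple of this size, OSL is consistent. Above a large multiple, for clusters in the open cube, a rearrangement of $f$ defeats every pruning of the dendrogram. For surfaces in $\mathbb R^3$, a square integrable density can thus make OSL inconsistent, while a density in $L^2\log L$ cannot. Discarding low-density points, as in Chaudhuri and Dasgupta (2010) or Campello et al. (2013), does not lower the exponent $p_c$ when $o(n)$ neighbors are used.

For $d=1$ we obtain the exact threshold for arbitrary outliers. We prove that, for every probability measure on the cube, the radius at which two compact sets merge obeys a strong law on the scale $\log n/n$. The limit depends only on the mass per unit length that the measure puts on curves joining the two sets. The closest results that we know concern the radius at which the whole sample becomes connected. Deheuvels (1984) and Penrose (1999) prove strong laws for that radius under regularity conditions on a density, and Kozma et al. (2010) find its order for measures that are regular of a fixed dimension.

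Section 2 presents the model and Section 3 the algorithms. The results are stated in Section 4 and proved in Section 5.

## 2 Mathematical framework

### 2.1 Generative model

Let $X_1,X_2,\dots$ be independent points of $[0,1]^D$ with law
$$P=\varepsilon P_0+(1-\varepsilon)\sum_{i=1}^M\gamma_iP_i ,$$
where $M\ge2$, $0<\varepsilon<1$, and the $\gamma_i$ are positive and sum to one. We observe $\mathbb X_n=\{X_1,\dots,X_n\}$, counted with multiplicity. For $i\ge1$, $S_i$ is the support of $P_i$, and $P_0(S_i)=0$. The observations outside $S_1\cup\dots\cup S_M$ are the outliers.

Let $s_i$ be the Hausdorff dimension of $S_i$. We number the clusters so that $d=\max_is_i=s_1$, and we assume $d\ge1$. Balls $B(x,r)$ are closed, and $v_D$ is the volume of the unit ball. We write $|\cdot|$ or $\mathrm{Leb}$ for Lebesgue measure on the cube, and $\mathcal H^s|_K$ for Hausdorff measure restricted to $K$.

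### 2.2 Assumptions

The following assumptions hold throughout. The labels are those of KPR.

**(A1)** Each $S_i$ is connected, and $\delta=\min_{i\ne j}\operatorname{dist}(S_i,S_j)>0$.

**(A3)** There is $\kappa>0$ such that $P_i\ge\kappa^{-1}\mathcal H^{s_i}|_{S_i}$ for all $i\geq 1$.

**(A4)** There is $\kappa_c>0$ such that $\kappa_c^{-1}r^{s_i}\le\mathcal H^{s_i}(S_i\cap B(x,r))\le\kappa_cr^{s_i}$ for $x\in S_i$ and $0<r\le\operatorname{diam}S_i$.

**(A6′)** $\varepsilon<(1-\varepsilon)(2\min_i\gamma_i-\max_i\gamma_i)$.

Their (A6) is (A6′) with the right-hand side halved, so it implies (A6′). We do not need their (A5), on covering numbers. We drop their (A2), which says that $P_0$ has a bounded density.

Since (A6′) forces $\varepsilon<1/2$, there is $a>0$, independent of $P_0$ and $\varepsilon$, such that
$$P(S_i\cap B(x,r))\ge ar^d\qquad(x\in S_i,\ 0<r\le1).\tag{1}$$
Unless stated otherwise, the model does not vary with $n$, and constants may depend on everything except $n$ and $P_0$. We write "w.h.p." for "with probability tending to one".

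### 2.3 Clustering risk

A procedure returns disjoint subsets $\mathcal X_1,\dots,\mathcal X_M$ of $\mathbb X_n$. It succeeds if, after a permutation, $\mathbb X_n\cap S_i\subseteq\mathcal X_i$ for all $i$. Its *risk* is the probability that it does not succeed, and it is *consistent* if its risk tends to zero.

## 3 Single linkage algorithms

An *$r$-chain* is a finite sequence of points whose consecutive distances are at most $r$. Let $G_r$ be the graph on $\mathbb X_n$ that joins observations at distance at most $r$. The components of the graphs $G_r$ form the single linkage dendrogram.

Let $m_n(r)$ be the size of the $M$-th largest component of $G_r$, or $0$ if there is none. Among $0$ and the radii at which components merge, OSL selects the largest maximizer $\widehat r_n$ of $m_n$. It returns the $M$ largest components of $G_{\widehat r_n}$. We denote its risk by $\mathcal R_n$.

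A *dendrogram procedure* is any procedure each of whose clusters is a component of some $G_r$. The radius may depend on the cluster, on the data and on $P$.

For fixed $\alpha\ge1$, let $G_{k,r}$ be the subgraph of $G_{\alpha r}$ induced by the $X_j$ for which $B(X_j,r)$ contains at least $k$ observations. Its components are the clusters of robust single linkage (Chaudhuri and Dasgupta, 2010). For $\alpha=1$ they are those of DBSCAN\* and HDBSCAN (Campello et al., 2013).

## 4 Main results

### 4.1 Clusters of dimension larger than one

For a probability density $f$ on $[0,1]^D$, put
$$V_f(t)=|\{f>t\}|,\qquad \tau(f)=\limsup_{t\to\infty}\,t^{p_c}(\log t)^{p_c-1}V_f(t).$$
A *rearrangement* of $f$ is a density $\tilde f$ with $V_{\tilde f}=V_f$.

**Theorem 4.1.** *Let $1<d<D$. There are constants $0<c_0\le C_0<\infty$, independent of $f$, with the following properties.*

1. *If $P_0$ has density $f$ and $\tau(f)<c_0$, then $\mathcal R_n\to0$.*
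2. *Suppose that the $S_i$ lie in $(0,1)^D$ and that $\tau(f)>C_0$. Then $f$ has a rearrangement $\tilde f$ such that, when $P_0$ has density $\tilde f$, the risk of every dendrogram procedure has upper limit at least $1/2$. This upper limit is $1$ if $\tau(f)=\infty$.*

The threshold can be read as follows. The clusters become connected at a radius $r\asymp(\log n/n)^{1/d}$. At this radius the outliers percolate where their density exceeds a level $t\asymp1/(nr^D)$. A tube at this level carries a chain from one cluster to another once its cross-section contains about $\log n$ cells of side $r$. Its volume is then of order $r^{D-1}\log n\asymp t^{-p_c}(\log t)^{1-p_c}$. Part 1 shows that no other arrangement is cheaper by more than a constant factor.

**Corollary 1.** *Let $1<d<D$, let the $S_i$ lie in $(0,1)^D$, and let $p\geq 1$. OSL is consistent for all outlier densities in $L^p$ if and only if $p>p_c$. It is also consistent whenever $\int f^{p_c}(\log_+f)^{p_c-1}<\infty$.*

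Inserting Hölder's inequality in the path counting of KPR would only reach $p>D/(D-d)$. Our method also gives the number of outliers that OSL tolerates when nothing is known about their law, namely $n^{1/d}(\log n)^{1-1/d}$ up to a constant factor.

**Corollary 2.** *Let $1<d\le D$, and replace $\varepsilon$ by $\varepsilon_n=\xi(\log n/n)^{1-1/d}$. Then $\sup_{P_0}\mathcal R_n$ tends to $0$ if $\xi$ is small enough, and to $1$ if $\xi$ is large enough.*

The robust variants have the same critical exponent.

**Theorem 4.2.** *Let $1<d<D$, let the $S_i$ lie in $(0,1)^D$, and let $1\le p<p_c$. There is an outlier density in $L^p$ such that, for any $\alpha\ge1$ and any $k_n=o(n)$, the following holds w.h.p. For all $1\le k\le k_n$ and all $r>0$, any component of $G_{k,r}$ that contains $\mathbb X_n\cap S_1$ also meets $S_2$.*

Any procedure that returns components of these graphs therefore has risk tending to one.

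### 4.2 Clusters of dimension one

The next theorem does not involve the mixture model. Let $F,F'$ be disjoint nonempty compact subsets of $[0,1]^D$. Let $h_n(F,F')$ be the smallest $r$ for which some $r$-chain starts in $F$, ends in $F'$, and has all its intermediate points in $\mathbb X_n$. For a measure $\mu$, define
$$w_\mu(F,F')=\sup\{t\ge0:\ \mu\ge t\,\mathcal H^1|_\Gamma\text{ for some rectifiable arc }\Gamma\text{ from }F\text{ to }F'\}.$$

**Theorem 4.3.** *Let $X_1,X_2,\dots$ be independent with law $\mu$, where $\mu$ is any Borel probability measure on $[0,1]^D$. Then*
$$\lim_{n\to\infty}\frac{\log n}{n\,h_n(F,F')}=w_\mu(F,F')\qquad\text{almost surely.}$$

Single linkage thus always estimates the merge levels of a cluster tree, namely the one defined by mass per unit length. When $D=1$ this is the density cluster tree of Hartigan (1981).

We return to the mixture model with $d=1$. Each $S_i$ is then a point or a connected set of finite length. Put
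$$\theta_*=\sup\{t:\ \gamma_iP_i\ge t\,\mathcal H^1|_{S_i}\text{ for all }i\ge1\},\qquad w_0=\max_{i\ne j}w_{P_0}(S_i,S_j).$$
By (A3) and (A4), $0<\theta_*<\infty$.

**Theorem 4.4.** *Let $d=1$, and let $P_0$ be any probability measure that gives no mass to the $S_i$.*

1. *If $\varepsilon w_0<(1-\varepsilon)\theta_*$, then $\mathcal R_n\to0$.*
2. *If $\varepsilon w_0>(1-\varepsilon)\theta_*$, then $\mathcal R_n\to1$. The same holds for every rule that cuts the dendrogram at a single data-dependent radius.*

We have $w_0=0$ if $P_0$ is discrete or gives no mass to rectifiable arcs. In particular, for $d=1<D$, OSL is consistent for every outlier density. By Corollary 1 this is false for $1<d<D$.

**Remark 4.1.** We do not treat the case of equality in Theorem 4.4, or the range $c_0\le\tau(f)\le C_0$ in Theorem 4.1. Our lower bounds concern the procedures of Section 3. They do not exclude that other methods tolerate more outliers.

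## 5 Proofs

We use three classical facts.

**(F1)** An event that is preserved when points are added is at most twice as likely for $\mathbb X_n$ as for a Poisson process of intensity $nP$. This holds because a Poisson variable of mean $n$ has median $n$. Moreover, the restrictions of the two processes to a set $U$ are within total variation distance $P(U)$ (Barbour and Hall, 1984).

**(F2)** A compact connected set $K$ with $\mathcal H^1(K)<\infty$ is the image of a compact interval under a 1-Lipschitz map. Any two of its points are joined by a rectifiable arc in $K$ (see Alberti and Ottolini, 2017).

**(F3)** Let $\mu,\mu'$ be finite Borel measures, and let $\theta$ be the density of the absolutely continuous part of $\mu$ with respect to $\mu'$. Then $\mu(B(x,\rho))/\mu'(B(x,\rho))\to\theta(x)<\infty$ as $\rho\to0$, for $\mu'$-a.e. $x$. If $\mu'=\mathcal H^1|_K$ with $K$ as in (F2), then for $\mu'$-a.e. $x$ there is a unit vector $e$ such that $\rho^{-1}\mu(x+\rho\,\cdot)$ converges vaguely to $\theta(x)\mathcal H^1|_{\mathbb Re}$ (Ambrosio et al., 2000, Theorems 2.22 and 2.83).

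### 5.1 Technical lemmas

Let $g_n$ be the smallest $r$ such that each $\mathbb X_n\cap S_i$ lies in one component of $G_r$. Let $h_n$ be the smallest $r$ such that some component of $G_r$ meets two supports. If every support contains an observation and $g_n\ge h_n$, then no cut at a single radius succeeds. The first lemma adapts the argument behind the oracle inequality of KPR.

**Lemma 1.** *Uniformly in $P_0$, $\mathcal R_n=\Pr(g_n\ge h_n)+o(1)$.*

**Proof.** Let $N_0$ be the number of outliers. Let $N_*$ and $N^*$ be the smallest and largest numbers of observations in a support. By (A6′), w.h.p. $N_0+N^*<2N_*$, and then $N_0<N_*$. Assume these inequalities and $g_n<h_n$. We show that OSL succeeds.

For $g_n\le r<h_n$, exactly $M$ components meet the supports. Their sizes lie in $[N_*,2N_*)$, and all other components have size at most $N_0$. So the cut at $r$ succeeds, and $m_n(r)\ge N_*$.

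For $r\ge h_n$, at most $M-1$ components meet the supports, so $m_n(r)\le N_0<N_*$.

For $r<g_n$, we claim that $m_n(r)\le m_n(g_n)$. This is clear if $m_n(r)<N_*$. Otherwise each of the $M$ largest components of $G_r$ lies in one of the $M$ largest components of $G_{g_n}$. No two lie in the same one, because the latter have size less than $2N_*$. The claim follows.

Since $\widehat r_n$ is the largest maximizer, $g_n\le\widehat r_n<h_n$. ∎

For a single support without outliers, the order of magnitude in the next lemma is due to Kozma et al. (2010).

**Lemma 2.** *There are constants $A_-,A_+>0$ such that, with $r_n^\pm=(A_\pm\log n/n)^{1/d}$, the following holds w.h.p., uniformly in $P_0$ and $\varepsilon\le1/2$: $g_n\le r_n^+$, and $\mathbb X_n\cap S_1$ meets at least two components of $G_{r_n^-}$.*

**Proof.** Let $r=r_n^+$. Cover $S_i$ by $O(r^{-D})$ balls of radius $r/4$ centered on $S_i$. By (1), if $A_+$ is large, then w.h.p. each ball contains a point of $\mathbb X_n\cap S_i$. The balls of radius $r/2$ around these observations then cover the connected set $S_i$. Hence $\mathbb X_n\cap S_i$ cannot split into two parts at distance more than $r$.

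Now let $r=r_n^-$. By (A4), a maximal family of points $y_j\in S_1$ at mutual distances larger than $4r$ has $N\ge cr^{-d}$ elements. The balls $B(y_j,2r)$ are disjoint, so at least half of them have $P$-mass at most $2/N$. Keep $\lfloor\sqrt N\rfloor$ of these. Their union has mass $o(1)$, so by (F1) we may replace the sample there by a Poisson process.

Consider the events that $S_1\cap B(y_j,r)$ is occupied and $B(y_j,2r)\setminus B(y_j,r)$ is empty. They are independent. With $A_-=c/8$, each has probability at least
$$(1-e^{-anr^d})\,e^{-2n/N}\ge\tfrac12n^{-1/4}$$
for large $n$. Since $\sqrt N\ge n^{1/2-o(1)}$, w.h.p. two of them occur. This gives two components that meet $S_1$. ∎

The next lemma is the main step toward consistency. We handle the bounded part of the outliers by counting paths, as KPR do. For the remaining part, we look for a level set of the distance to $S_i$ that it cannot reach.

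**Lemma 3.** *Suppose that $\varepsilon P_0\le t\,\mathrm{Leb}+\nu$, where $t\ge0$ and $\nu$ is a measure of total mass $m$. If $v_Dntr^D\le1/2$, then for every integer $k\ge1$ with $kr\le\delta/2$,*
$$\Pr(h_n\le r)\le2M\left[nt\,2^{1-k}+\exp\left(-\frac{\delta}{40kr}\,e^{-16nmr/\delta}\right)\right].$$

**Proof.** If $h_n\le r$, then for some $i$ there is a *bridge from $S_i$*. By this we mean an $r$-chain $x_0,\dots,x_{q+1}$ with $x_0\in S_i$, with $x_{q+1}$ in another support, and with $x_1,\dots,x_q$ distinct outliers. The endpoints need not be observations. Fix $i$. By (F1), at the cost of a factor 2, we may replace the outliers by $\Xi\cup Z$. Here $\Xi$ and $Z$ are independent Poisson processes of intensities $nt\,\mathrm{Leb}$ and $n\nu$.

Let $\mathcal L$ be the event that $\Xi$ contains an $r$-chain of $k$ distinct points. The expected number of such chains is at most $nt(v_Dntr^D)^{k-1}$, so $\Pr(\mathcal L)\le nt2^{1-k}$.

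For a point $z$, let $J(z)$ be the largest $j\in\{0,\dots,k-1\}$ for which there is an $r$-chain $z,y_1,\dots,y_j$ with distinct $y_1,\dots,y_j\in\Xi$. The same count gives $\Pr(J(z)\ge j)\le2^{-j}$. Therefore $R(z)=(J(z)+1)r$ satisfies $R(z)\le kr$ and $\mathbb ER(z)\le2r$. Put $u=\operatorname{dist}(\cdot,S_i)$ and
$$\mathcal E_s=\{|u(z)-s|>R(z)\text{ for all }z\in Z\},\qquad\delta/2<s<\delta .$$

*There is no bridge on $\mathcal E_s\setminus\mathcal L$.* Suppose that there is one. It has an index $l\le q$ with $u(x_l)\le s<u(x_{l+1})$. Let $j\le l$ be the largest index such that $x_j\in Z$ or $j=0$. Then $x_{j+1},\dots,x_l$ belong to $\Xi$. Since $\mathcal L$ fails, $l-j\le J(x_j)$. As $u$ is 1-Lipschitz,
$$|u(x_j)-s|\le(l-j+1)r\le R(x_j).$$
If $j=0$, this gives $s\le kr\le\delta/2$, which is false. If $j>0$, it contradicts $\mathcal E_s$.

*Some $\mathcal E_s$ is likely to occur.* Conditioning on $\Xi$ and applying Jensen's inequality gives $\Pr(\mathcal E_s)\ge e^{-\Phi(s)}$, where
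$$\Phi(s)=n\int\Pr\big(|u(z)-s|\le R(z)\big)\,\nu(dz).$$
By Fubini's theorem, $\int_{\mathbb R}\Phi\le4nmr$. So the set of $s\in(\delta/2,\delta)$ with $\Phi(s)\le16nmr/\delta$ has length at least $\delta/4$. It therefore contains at least $\delta/(40kr)$ points at mutual distances at least $5kr$. The event $\mathcal E_s$ depends only on the two processes in $\{|u-s|\le2kr\}$, so the events at these points are independent. The probability that none occurs is at most the exponential term of the statement. ∎

Take $r=r_n^+$ and $k=\lceil(\log n)^2\rceil$, and let $t$ and $m$ depend on $n$. Suppose that, for large $n$,
$$v_Dntr^D\le\frac12\qquad\text{and}\qquad m\le\frac{\delta}{32\,d\,A_+}\,r^{d-1}.\tag{2}$$
Then $nt$ grows at most polynomially, $e^{-16nmr/\delta}\ge n^{-1/(2d)}$, and $1/(kr)=n^{1/d-o(1)}$. By Lemmas 2 and 3, w.h.p. $g_n\le r<h_n$. By Lemma 1, **condition (2) implies $\mathcal R_n\to0$.**

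In the last two lemmas the observations have an arbitrary law $\mu$ on the cube, and $r_n(t)=\log n/(tn)$.

**Lemma 4.** *Let $K$ be compact and connected, with $\mu\ge t_0\mathcal H^1|_K$, and let $0<t<t_0$. Almost surely, for all large $n$, any two points of $K$ are joined by an $r_n(t)$-chain whose intermediate points lie in $\mathbb X_n\cap K$.*

**Proof.** The set $K$ has finite length, so by (F2) there is a 1-Lipschitz surjection $\phi:[0,\Lambda]\to K$. Choose $\eta>0$ and $t'$ with $t<t'<(1-2\eta)t_0$, and put $r=r_n(t')$.

For each multiple $s\in[0,\Lambda]$ of $\eta r$, let $s'$ be the first later time at which $\|\phi(s')-\phi(s)\|=(1-2\eta)r$, if there is one. The connected set $K_s=\phi([s,s'])$ satisfies $\mathcal H^1(K_s)\geq(1-2\eta)r$. The probability that some $K_s$ contains no observation is therefore at most
$$\Big(1+\frac\Lambda{\eta r}\Big)\,n^{-(1-2\eta)t_0/t'}=O(n^{-c})$$
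for some $c>0$.

Suppose that all the $K_s$ are occupied, and let $x,y\in K$. If no $r$-chain joins them as required, the finite set $(\mathbb X_n\cap K)\cup\{x,y\}$ splits into two parts at distance more than $r$. The path $\phi$ passes from one part to the other. So there are $v<v'$ with $\|\phi(v)-\phi(v')\|>r$ and no observation in $\phi((v,v'))$. Let $s$ be the first multiple of $\eta r$ larger than $v$. Then $s<v'$ and $\|\phi(v')-\phi(s)\|>(1-\eta)r$. Hence $s'<v'$ and $K_s$ is empty, a contradiction.

Apply the Borel–Cantelli lemma along $n_j=j^q$, for an integer $q>1/c$. For large $j$ and $n_j\le n<n_{j+1}$ we have $r_{n_j}(t')\le r_n(t)$, so the conclusion extends to all large $n$. ∎

Fix $t>0$. We call a point $x$ *$\rho$-enclosed* if it has a nonrandom open neighborhood $U_x$ with the following property: almost surely, for all large $n$, no $r_n(t)$-chain of observations joins $U_x$ to the complement of $B(x,\rho)$. Being $\rho$-enclosed is a deterministic property of $x$, and it is preserved when $\rho$ increases.

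**Lemma 5.**

1. *If $\mu(B(x,\rho))<t\rho/2$, then $x$ is $\rho$-enclosed.*
2. *Let $K$ be compact and connected with $\mathcal H^1(K)<\infty$. If the inequality $\mu\ge t\mathcal H^1|_K$ fails, then some point of $K$ is $\rho$-enclosed for every $\rho>0$.*

**Proof.** Write $r=r_n(t)$. Let $u_1,\dots,u_q$ be 1-Lipschitz functions, and put
$$Q=\{\max_ju_j\le\rho\},\qquad U=\{\max_ju_j<\rho/2\}.$$
Suppose that
$$\mu(Q\cap\{u_j\ge\rho/2\})<t\rho/2\qquad\text{for all }j.\tag{3}$$
We claim that almost surely, for all large $n$, no $r$-chain of observations joins $U$ to the complement of $Q$.

Fix $j$. The interval $(\rho/2,\rho]$ contains $N=\lfloor\rho/(2r)\rfloor$ disjoint intervals $(s,s+r]$. By (3), for some $t_1<t$ and all large $n$, the slices $Q\cap\{s<u_j\le s+r\}$ have average mass at most $t_1r$. Fix $t_2\in(t_1,t)$. At least $(1-t_1/t_2)N$ slices have mass at most $t_2r$. By (F1), the probability that all of them are occupied is at most
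$$2\exp\big(-(1-t_1/t_2)\,N\,n^{-t_2/t}\big).$$
This is summable in $n$, because $N\asymp n/\log n$.

So almost surely, for all large $n$ and each $j$, some slice $Q\cap\{\sigma_j<u_j\le\sigma_j+r\}$ is empty, where $\rho/2\le\sigma_j\le\rho-r$. The set $Q'=\{u_j\le\sigma_j\text{ for all }j\}$ satisfies $U\subseteq Q'\subseteq Q$. Suppose that a chain starts in $Q'$ and leaves it. Its first point outside $Q'$ satisfies $u_j\le\sigma_j+r\le\rho$ for all $j$, and $u_j>\sigma_j$ for some $j$. This point lies in an empty slice, which is impossible. The claim is proved.

Part 1 follows with the single function $u_1=\|\cdot-x\|$.

For part 2, the density $\theta$ of (F3) is less than $t$ on a subset of $K$ of positive length. Choose $x$ in this subset at which the vague convergence in (F3) holds. Take
$$u_1=\langle\cdot-x,e\rangle,\qquad u_2=-u_1,\qquad u_3=\operatorname{dist}(\cdot,x+\mathbb Re).$$
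The sets in (3) are dilates about $x$ of fixed compact sets. As $\rho\to0$, the upper limit of $\rho^{-1}\mu(Q\cap\{u_j\ge\rho/2\})$ is therefore at most $\theta(x)/2$ for $j=1,2$, and is zero for $j=3$. Hence (3) holds for all small $\rho$. Since $Q\subseteq B(x,2\rho)$, the result follows. ∎

### 5.2 Proof of the theorems

For Theorems 4.1 and 4.2, fix $x_1\in S_1$ and $x_2\in S_2$. Let $I$ be the segment between them and $\ell$ its length. If $d<D$, $r=(A\log n/n)^{1/d}$ and $t_n=\zeta/(nr^D)$ with $A,\zeta>0$ fixed, then
$$\log t_n\sim\frac{D-d}{d}\log n,\qquad t_n\log t_n\sim\frac{\zeta(D-d)}{Ad}\,r^{d-D}.\tag{4}$$

**Proof of Theorem 4.1, part 1.** Let $r=r_n^+$ and $t_n=1/(2v_Dnr^D)$, and let $\nu$ have density $(f-t_n)_+$. Then $\varepsilon P_0\le t_n\mathrm{Leb}+\nu$. Since $p_c>1$,
$$m=\int_{t_n}^\infty V_f(s)\,ds\le\frac{\tau(f)+o(1)}{p_c-1}\,(t_n\log t_n)^{1-p_c}.$$
We have $(p_c-1)(D-d)=d-1$, so (4) gives $m\le C(\tau(f)+o(1))r^{d-1}$. Hence (2) holds if $c_0$ is small enough. ∎

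**Proof of Theorem 4.1, part 2.** *The rearrangement.* Put
$$\psi(x)=|\{y:\operatorname{dist}(y,I)\le\operatorname{dist}(x,I)\}|,\qquad\tilde f(x)=\inf\{t\ge0:V_f(t)\le\psi(x)\}.$$
The function $\psi$ maps $\mathrm{Leb}$ to the uniform law on $[0,1]$, and $\tilde f(x)>t$ if and only if $\psi(x)<V_f(t)$. So $\tilde f$ is a rearrangement of $f$. It is an admissible outlier density, because the $S_i$ are Lebesgue null.

Fix $\lambda\ge5$, and put
$$r=r_n^-,\qquad b=\frac r{2\sqrt D},\qquad t_n=\frac\lambda{\varepsilon nb^D}.$$
Define $\omega$ by $4\ell(2\omega)^{D-1}=V_f(t_n)$, so that $\omega\to0$. For large $n$, the $\omega$-neighborhood of $I$ lies in the cube. Its volume is at most $(\ell+2\omega)(2\omega)^{D-1}<V_f(t_n)$, so $\tilde f>t_n$ on it.

Let $W=\lfloor2\omega/r\rfloor$ and $H=W^{D-1}$, and let $0<\tau'<\tau(f)$. Since $V_f$ is monotone and $t_{n+1}/t_n\to1$, infinitely many $n$ satisfy
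$$V_f(t_n)\ge\tau'(t_n\log t_n)^{-p_c}\log t_n .$$
By (4) and $p_c(D-d)=D-1$, for large such $n$ we have $H\ge c_1\tau'\lambda^{-p_c}\log n$, where $c_1>0$ depends on neither $\lambda$ nor $f$. Assume that $\tau(f)>\lambda^{p_c}/c_1$. Then $H\ge\log n$ along a subsequence, to which we now restrict.

*Crossing the tube.* We reduce the problem to crossing a planar strip of logarithmic width, a classical question in percolation (Grimmett, 1981). Use orthonormal coordinates with origin $x_1$ and first axis pointing to $x_2$. Let $L=\lceil\ell/b\rceil$. The box $[0,Lb]\times[0,Wb]^{D-1}$ lies within distance $\sqrt DWb\le\omega$ of $I$. Divide it into cubic cells of side $b$. Each cell has $\varepsilon P_0$-mass at least $\lambda/n$, so any $j$ given cells are all empty with probability at most $e^{-\lambda j}$.

List the $H$ cells of a cross-section along a snake-like path that starts at the cell touching the first axis, with consecutive cells sharing a face. This identifies the cells with the sites of the rectangle $\{1,\dots,L\}\times\{1,\dots,H\}$. Points in neighboring sites are at distance at most $2\sqrt Db=r$. The points $x_1$ and $x_2$ belong to the sites $(1,1)$ and $(L,1)$.

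Suppose that no nearest-neighbor path of occupied sites joins these two corners. By planar duality (Kesten, 1982, Chapter 2), there is then a self-avoiding path of empty sites, with diagonal steps allowed, from some site $(j,1)$ to the left, top or right side. It has at least $\min(j,L+1-j,H)$ sites. With $q=8e^{-\lambda}<e^{-2}$, the probability of this event is at most
$$\sum_{j=1}^Lq^{\min(j,L+1-j,H)}\le\frac{2q}{1-q}+Lq^H=\frac{2q}{1-q}+o(1).$$

*Conclusion.* By (1), w.h.p. $S_i\cap B(x_i,r/2)$ contains an observation for $i=1,2$. Cells have diameter $r/2$. So with probability at least $1-2q/(1-q)-o(1)$, a component of $G_r$ meets both $S_1$ and $S_2$. By Lemma 2, w.h.p. $\mathbb X_n\cap S_1$ is still split in $G_r$.

When both events occur, a component of $G_{r'}$ that contains $\mathbb X_n\cap S_1$ must have $r'>r$, so it meets $S_2$. Every dendrogram procedure then fails. For $\lambda=5$ we have $2q/(1-q)<1/2$, which proves the claim with $C_0=\max(c_0,5^{p_c}/c_1)$. If $\tau(f)=\infty$, let $\lambda\to\infty$; the density $\tilde f$ does not depend on $\lambda$. ∎

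**Proof of Corollary 1.** If $\int f^{p_c}(\log_+f)^{p_c-1}<\infty$, then
$$t^{p_c}(\log t)^{p_c-1}V_f(t)\le\int_{\{f>t\}}f^{p_c}(\log f)^{p_c-1}\to0,$$
so $\tau(f)=0$. This covers $L^p$ for all $p>p_c$.

Conversely, let $t_j=\exp(e^{j^2})$ for $j\ge1$. Let $f=2t_j$ on disjoint sets of volume $4^{-j}t_j^{-p_c}$. These sets carry mass at most $2/3$; spread the remaining mass uniformly on the rest of the cube. Then $f\in L^{p_c}$, hence $f\in L^p$ for all $p\le p_c$, and $\tau(f)=\infty$. Rearrangement preserves $L^p$ norms, so part 2 of Theorem 4.1 concludes. ∎

**Proof of Corollary 2.** The proof of Lemma 1 remains valid when $\varepsilon_n\to0$. For small $\xi$, condition (2) holds with $t=0$ and $m=\varepsilon_n$, and all the bounds are uniform in $P_0$.

For large $\xi$, let $P_0$ be uniform on a segment of length $\delta$ joining two supports. Its interior meets no support, by the definition of $\delta$. Let $r=r_n^-$, and cut the segment into $\lceil2\delta/r\rceil$ equal pieces. Each piece is empty with probability at most
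$$\exp(-n\varepsilon_nr/(4\delta))=n^{-\xi A_-^{1/d}/(4\delta)}.$$
So w.h.p. all pieces are occupied. By (1), w.h.p. each endpoint is within $r/2$ of an observation from its support. By Lemma 2, w.h.p. $h_n\le r<g_n$, and Lemma 1 concludes. ∎

**Proof of Theorem 4.2.** Choose $\beta$ with $D-d<\beta<(D-1)/p$, and let $f$ be proportional to $\operatorname{dist}(\cdot,I)^{-\beta}$. Then $f\in L^p$. In this proof constants may depend on $f$ and $\alpha$. With $\sigma=D-\beta<d$, we have
$$P(B(x,\rho))\ge c\rho^\sigma\qquad(x\in I,\ 0<\rho\le1).$$
By (F3) and (A4), there is $y\in S_1$ with $P(B(y,\rho))\le C\rho^d$ for all $\rho>0$.

Put $\rho_n=r_n^-/\alpha$. We claim that w.h.p., simultaneously for all $r\ge\rho_n$:

- the ball $B(y,2r)$ contains at most $C'nr^d$ observations;
- each ball $B(x,r/4)$ with $x\in I$ contains at least $c'n\min(r,1)^\sigma$ observations.

After adjusting constants, it suffices to apply Chernoff's bound at $O(\log n)$ dyadic radii, with centers in a net of $I$ for the second assertion. For the first assertion, each failure probability is at most $\exp(-c''n\rho_n^d)$, a negative power of $n$. For the second, there are polynomially many balls, and each failure probability is at most $\exp(-c''n\rho_n^\sigma)$. Both union bounds tend to zero.

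By (1), w.h.p. the sets $S_1\cap B(y,\rho_n)$ and $S_i\cap B(x_i,\rho_n/4)$, $i=1,2$, also contain observations. Assume all these events and that of Lemma 2.

Suppose that a component of $G_{k,r}$ contains $\mathbb X_n\cap S_1$, with $k\le k_n$. Since $G_{k,r}\subseteq G_{\alpha r}$, we have $r>\rho_n$. The observation in $S_1\cap B(y,\rho_n)$ is a vertex, so $k\le C'nr^d$.

Fix $r_0\le1$ with $C'r_0^d\le c'r_0^\sigma$. If $r\le r_0$, then $k\le c'nr^\sigma$. If $r>r_0$, then $k\le k_n\le c'nr_0^\sigma$ for large $n$. In both cases every ball $B(x,r/4)$ with $x\in I$ contains at least $k$ observations, and these are all vertices of $G_{k,r}$. Moving $x$ from $x_1$ to $x_2$ in steps of at most $r/2$ gives a path in $G_{k,r}$ from $S_1$ to $S_2$. ∎

**Proof of Theorem 4.3.** Write $w=w_\mu(F,F')$. If $0<t<w$, Lemma 4 applied to a suitable arc shows that almost surely $h_n(F,F')\le r_n(t)$ for all large $n$. It remains to show that, for $t>w$, almost surely $h_n(F,F')>r_n(t)$ for all large $n$.

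Let $\rho_0=\operatorname{dist}(F,F')/3$. By Lindelöf's theorem, countably many of the neighborhoods $U_x$ cover the set of $\rho_0$-enclosed points. We work on the almost sure event on which each of these has its defining property.

Suppose that $h_n(F,F')\le r_n(t)$ for infinitely many $n$. For these $n$ there are $r_n(t)$-chains $K_n$ of observations that come within $r_n(t)$ of both $F$ and $F'$. A subsequence converges in Hausdorff distance to a compact set $K$. This set meets $F$ and $F'$, and it is connected because $r_n(t)\to0$.

For large $n$, $K_n$ has diameter greater than $2\rho_0$, so it is contained in no ball of radius $\rho_0$. It therefore eventually avoids each selected $U_x$. These sets are open, so $K$ avoids them too. Hence no point of $K$ is $\rho_0$-enclosed.

By part 1 of Lemma 5,
$$\mu(B(x,\rho))\ge t\rho/2\qquad(x\in K,\ 0<\rho\le\rho_0).$$
A maximal family of disjoint balls of radius $\rho$ centered on $K$ thus has at most $2/(t\rho)$ members, and the doubled balls cover $K$. It follows that $\mathcal H^1(K)\le8/t$.

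By (F2), $K$ contains a rectifiable arc $\Gamma$ from $F$ to $F'$. Part 2 of Lemma 5 is a deterministic statement, so it applies to $\Gamma$. As $\Gamma$ has no $\rho_0$-enclosed point, $\mu\ge t\mathcal H^1|_\Gamma$. This contradicts $t>w$. ∎

**Proof of Theorem 4.4.** By Lemma 1 and the observation preceding it, it suffices to prove that, in probability,
$$\frac{\log n}{ng_n}\to(1-\varepsilon)\theta_*\qquad\text{and}\qquad\frac{\log n}{nh_n}\to\varepsilon w_0 .$$

*The limit for $g_n$.* On $S_i$ we have $P=(1-\varepsilon)\gamma_iP_i$. If $0<t<(1-\varepsilon)\theta_*$, Lemma 4 gives $g_n\le r_n(t)$ for large $n$.

If $t>(1-\varepsilon)\theta_*$, then $P\ge t\mathcal H^1|_{S_i}$ fails for some $i$, and this $S_i$ is not a point. By part 2 of Lemma 5, some $x\in S_i$ is $\rho$-enclosed with $\rho<\operatorname{diam}(S_i)/2$. Both $S_i\cap U_x$ and $S_i\setminus B(x,\rho)$ have positive mass, so both eventually contain observations. Hence $g_n>r_n(t)$ for large $n$.

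*The limit for $h_n$.* Any arc joining two supports has a subarc that joins two supports and meets the supports only at its endpoints. Outside the supports $P=\varepsilon P_0$. Therefore
$$\max_{i\ne j}w_P(S_i,S_j)=\varepsilon w_0.$$
Since $h_n\ge\min_{i\ne j}h_n(S_i,S_j)$, Theorem 4.3 gives $\limsup\log n/(nh_n)\le\varepsilon w_0$ almost surely.

Conversely, let $0<t<\varepsilon w_0$. By Lemma 4 there are fixed points $x\in S_i$ and $y\in S_j$, with $i\ne j$, that are eventually joined by an $r_n(t)$-chain through observations. By (1), the nearest observations to $x$ in $S_i$ and to $y$ in $S_j$ are at distance $O_{\Pr}(1/n)$. Substituting them for $x$ and $y$ gives $h_n\le r_n(t)+O_{\Pr}(1/n)$, which completes the proof. ∎
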